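# How fast may the slope of a flexible filter grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible filter compares points through the constraint violation $h$ and the function $f+\delta_k h$, whose slope $\delta_k$ changes between iterations. We determine how large the slopes may become. We work with a standard trust region filter SQP method whose entries are re-evaluated with the current slope, and with infinite runs having bounded iterates and bounded Hessian approximations. Let $|\delta_k|\le D_k$, where $D_k\ge1$ is nondecreasing. A feasible cluster point is guaranteed if and only if $\sum D_k^{-1}=\infty$. A Fritz John cluster point is guaranteed if and only if $\sum D_k^{-2}=\infty$. Both conditions remain necessary for the self-adaptive slopes of Su, Li and Hou, already on a convex problem in two variables. For nonnegative slopes the second exponent drops from $2$ to $1$. For $p$ separate weights of arbitrary sign, the exact exponents are $(p+1)/2$ and $(p+3)/2$.

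**MSC:** Primary 90C30; secondary 65K05

**Keywords:** flexible filter; self-adaptive; global convergence; trust region; sharp growth condition

## 1 Introduction

This paper concerns the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m,$$

with $f,c_i\in C^2(\mathbb R^n)$. We write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$ and $h=\|c^+\|_\infty$. A subscript $k$ means evaluation at $x_k$, and $\|\cdot\|$ is the Euclidean norm.

Filter methods were introduced by Fletcher and Leyffer [1], and their global convergence was established in [2, 3]. The proofs use the fact that each filter entry excludes a fixed region of the $(h,f)$-plane. Later work changed the second coordinate. Ulbrich [4] used a Lagrangian, and Nie and Ma [5] used $f+\delta h$ with a fixed $\delta$. Su, Li and Hou [6] let the slope move. Their self-adaptive parameter $\delta_k$ rises and falls, takes both signs, and is capped by the trust region radius. Their algorithm puts no upper bound on that radius.

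Moving parameters also occur in penalty methods. Gomes, Maciel and Martínez [7] allow a controlled nonmonotonicity of the penalty parameter. Curtis and Nocedal [8] let it range over an interval maintained by the algorithm. Gomes [9] compares trial points with a piecewise linear function built from earlier iterates. In each case the acceptance mechanism is designed together with the convergence proof. As far as we know, it has not been asked how fast freely moving slopes may grow before a filter stops working.

We answer this question for the flexible filter of [6], placed in the trust region framework of [2, 3]. Suppose that $\|\delta_k\|\le D_k$ with $1\le D_0\le D_1\le\cdots$, and consider infinite runs with bounded iterates and bounded Hessian approximations. Each condition below is necessary and sufficient for the stated property to hold in all such runs on all problems.

| Slopes | A feasible cluster point | A Fritz John cluster point |
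|---|---|---|
| Arbitrary scalars | $\sum D_k^{-1}=\infty$ | $\sum D_k^{-2}=\infty$ |
| The rule of [6], capped by $D_k$ | $\sum D_k^{-1}=\infty$ | $\sum D_k^{-2}=\infty$ |
| Arbitrary vectors of $p$ weights | $\sum D_k^{-(p+1)/2}=\infty$ | $\sum D_k^{-(p+3)/2}=\infty$ |

Thus a scalar slope may oscillate arbitrarily with amplitude $\sqrt k$, and no larger power is safe. If scalar slopes are nonnegative, then $\sum D_k^{-1}=\infty$ is the exact condition for a Fritz John cluster point.

Two effects combine to give the exponent $2$. Slopes of size $D$ let the filter admit about $D$ entries in a cell that would otherwise hold one. They can also make the method spend about $D$ iterations between two entries.

Our local estimates are adapted from [2]. The counting argument uses unit neighborhoods and separated points on spheres, devices from the approximation of convex bodies [10–12]. Growth conditions of a similar form are classical for Hessian approximations in trust region methods [13, 14].

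Section 2 describes the subproblem and the filter, and Section 3 states the algorithm. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 concludes.

## 2 The SQP subproblem and the flexible filter

### 2.1 The SQP subproblem

Trial steps are global solutions of

$$Q(x,H,\rho):\qquad \min\ g(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad c(x)+A(x)^Td\le0,\quad \|d\|_\infty\le\rho .$$

When it is feasible, this is the subproblem of [6] in the maximum norm. We denote the negative of its optimal value by $\mathrm{pred}$. Increasing $\rho$ preserves feasibility and does not decrease $\mathrm{pred}$.

**Definition 1** A feasible point $x$ is a *Fritz John (FJ) point* if there are $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that $\lambda_0g(x)+\sum_{i\ge1}\lambda_i\nabla c_i(x)=0$ and $\lambda_ic_i(x)=0$ for $i\ge1$.

The FJ points form a closed set. An FJ point satisfying the Mangasarian–Fromovitz constraint qualification is a KKT point.

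### 2.2 The flexible filter and the self-adaptive slope

Let $\theta:\mathbb R^n\to\mathbb R^p$ satisfy $\|\theta(x)\|\le\nu h(x)$ for a constant $\nu$. For $\delta\in\mathbb R^p$ put

$$l_\delta(x)=f(x)+\delta^T\theta(x),\qquad\text{and let}\qquad q=\frac{p+1}2 .$$

The *scalar case* $p=1$, $\theta=h$ is that of [6]. The choice $\theta=c^+$ gives each constraint its own weight.

**Definition 2** Let $0<\gamma<\beta<1$. A point $x$ is *$\delta$-acceptable* to $\hat x$ if

$$h(x)\le\beta h(\hat x)\qquad\text{or}\qquad l_\delta(x)\le l_\delta(\hat x)-\gamma h(x). \tag{1}$$

It is $\delta$-acceptable to a set if it is $\delta$-acceptable to every member.

Both points in (1) are evaluated with the same slope, so the rejected region tilts when the slope changes. Filters that store old values of $l$ are treated in Section 5.3.

In the scalar case, put $\Delta h=h_{k+1}-h_k$ and $\Delta l=l_{\delta_k}(x_{k+1})-l_{\delta_k}(x_k)$. The *self-adaptive rule* is $\delta_0=0$ and

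$$\delta_{k+1}=\begin{cases}\min\{D_{k+1},\ \delta_k+|\Delta l/\Delta h|\},&\Delta l<0,\ \Delta h>0,\\ \max\{-D_{k+1},\ \delta_k-|\Delta l/\Delta h|\},&\Delta l<0,\ \Delta h<0,\\ \delta_k,&\text{otherwise.}\end{cases} \tag{2}$$

These are formulas (8) and (9) of [6], where $D_{k+1}$ is the current radius. The two formulas describe a single secant update.

**Lemma 1** *If $|\delta_k|\le D_{k+1}$, $\Delta l<0$ and $\Delta h\ne0$, then (2) gives the point of $[-D_{k+1},D_{k+1}]$ nearest to $(f_k-f_{k+1})/(h_{k+1}-h_k)$.*

*Proof* In both cases the value before truncation is $\delta_k-\Delta l/\Delta h$, which equals this quotient. It can leave the interval only on the side where (2) truncates. □

## 3 A flexible filter algorithm

**Algorithm F**

- *Step 0.* Choose $0<\gamma<\beta<1$, $0<\eta<1$, $\kappa>0$, $\rho_{\min}>0$, caps $1\le D_0\le D_1\le\cdots$ and a point $x_0$. Set $\mathcal F_0=\emptyset$ and $k=0$.
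- *Step 1.* Choose a symmetric matrix $H_k$, a slope with $\|\delta_k\|\le D_k$, and a radius $\rho\ge\rho_{\min}$.
- *Step 2.* If $Q(x_k,H_k,\rho)$ is infeasible, use a restoration procedure to find $x_{k+1}$ that is $\delta_k$-acceptable to $\mathcal F_k\cup\{x_k\}$, and go to Step 6; stop if restoration fails. Otherwise compute a solution $d$. Stop if $h_k=0$ and $\mathrm{pred}=0$.
- *Step 3.* If $x_k+d$ is not $\delta_k$-acceptable to $\mathcal F_k\cup\{x_k\}$, halve $\rho$ and go to Step 2.
- *Step 4.* If $\mathrm{pred}>\kappa h_k^2$ and $f_k-f(x_k+d)<\eta\,\mathrm{pred}$, halve $\rho$ and go to Step 2.
- *Step 5.* Set $x_{k+1}=x_k+d$ and $\mathrm{pred}_k=\mathrm{pred}$. If $\mathrm{pred}_k>\kappa h_k^2$, call $k$ an *$f$-iteration*, set $\mathcal F_{k+1}=\mathcal F_k$, increase $k$ by one and go to Step 1.
- *Step 6.* Call $k$ an *$h$-iteration*, set $\mathcal F_{k+1}=\mathcal F_k\cup\{x_k\}$, increase $k$ by one and go to Step 1.

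**Remark 1** For $\delta_k\equiv0$ this is essentially the method of [2], with a switching condition as in [3]. It differs from Algorithm A of [6]: it keeps its entries permanently, has a restoration phase, and tests the reduction of $f$. These choices isolate the effect of the slope. Our theorems concern Algorithm F, not Algorithm A.

**Remark 2** If $h_k=0$, then $d=0$ is feasible for the subproblem. Either $\mathrm{pred}>0$, or the algorithm stops at a KKT point. Hence every filter entry has $h>0$.

## 4 Convergence properties

**Assumptions**

- A1. The run generates infinitely many iterates, and they are bounded.
- A2. The matrices $H_k$ are bounded.

A run satisfying A1 and A2 is called *admissible*. The first lemma is a uniform version of a standard estimate from [2].

**Lemma 2** *Let $K$ be compact and contain no FJ point, and fix a bound on $\|H\|$. There are $\epsilon,\mu,\xi,\bar\rho,C>0$ with the following property. If $x\in K$, $h(x)\le\epsilon$, $\rho>0$ and $\mu h(x)\le\rho\le\bar\rho$, then $Q(x,H,\rho)$ is feasible and its solutions satisfy*

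$$\mathrm{pred}\ge\xi\rho,\qquad f(x)-f(x+d)\ge\eta\,\mathrm{pred},\qquad h(x+d)\le C\rho^2 .$$

*Proof* Let $\bar x\in K$ be feasible. Gordan's theorem and continuity give $v$ with $\|v\|_\infty=1$, a number $a>0$ and an open neighborhood of $\bar x$ on which:

- $g^Tv\le-a$;
- $\nabla c_i^Tv\le-a$ for the constraints active at $\bar x$;
- $c_i\le-a$ for the other constraints.

For $x\in K$ in this neighborhood, $\rho v$ is feasible for the subproblem whenever $\rho\ge h(x)/a$ and $\rho$ is small. Thus $\mathrm{pred}\ge a\rho-O(\rho^2)$. Taylor's theorem gives $f(x)-f(x+d)=\mathrm{pred}+O(\rho^2)$ and $h(x+d)=O(\rho^2)$, uniformly. This proves the claim on the neighborhood.

Finitely many such neighborhoods cover the feasible part of $K$. On the rest of $K$, the function $h$ is bounded away from zero. □

In the next two lemmas, $K$ is compact and $J=\{k:k_0\le k<N\}$, with $N\le\infty$, is a range of iterations such that $x_k,x_{k+1}\in K$ for $k\in J$. We put $\Omega=\max_Kf-\min_Kf$. Constants may depend on the problem, $\theta$, $K$, the bound on $H_k$ and the parameters $\beta,\gamma,\eta,\kappa,\rho_{\min}$. They do not depend on the caps.

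**Lemma 3** *For every $\tau>0$ there is a constant $C_1$ such that*

$$\sum\big\{D_k^{-q}:\ k\in J\text{ is an $h$-iteration and }h_k\ge\tau\big\}\le C_1 .$$

*Proof* Divide $[\tau,\max_Kh]\times[\min_Kf,\max_Kf]$ into finitely many cells of width less than $(1-\beta)\tau$ and height at most $\gamma\tau/2$. It suffices to bound the sum over the $h$-iterations whose pairs $(h_k,f_k)$ lie in one cell. The first of them contributes at most $1$.

Let $k$ be a later one, and let $j<k$ be any earlier one. Then $x_j\in\mathcal F_{k-1}\cup\{x_{k-1}\}$ and $h_k>\beta h_j$. So (1) gives

$$\delta_{k-1}^T(\theta_j-\theta_k)\ge\gamma h_k+f_k-f_j\ge\gamma\tau/2 .$$

In particular $\delta_{k-1}\neq0$. Put $u_k=-\delta_{k-1}/\|\delta_{k-1}\|$ and $\varepsilon_k=\min\{1,\gamma\tau/2\}/D_k$. Then

$$u_k^T(\theta_k-\theta_j)\ge\varepsilon_k\qquad\text{for all such }j. \tag{3}$$

Consider the set

$$S_k=\{\theta_k+w:\ \|w\|\le1,\ u_k^Tw>1-\varepsilon_k\}.$$

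By (3), every $z\in S_k$ satisfies $u_k^T(z-\theta_j)>1$. Hence $S_k$ misses the unit ball about $\theta_j$, and the sets $S_k$ are pairwise disjoint. They all lie in the ball of radius $1+\nu\max_Kh$ about the origin.

Up to a null set, $S_k$ contains a cone of height $\varepsilon_k$ over a $(p-1)$-dimensional ball of radius $\sqrt{\varepsilon_k}$. Its volume is therefore at least a constant times $\varepsilon_k^{q}$. Summing the volumes proves the lemma. □

**Lemma 4** *Suppose that $K$ contains no FJ point. There are constants $\tau,\zeta>0$, depending also on $\mathcal F_{k_0}$, such that every $h$-iteration in $J$ has $h_k>\tau$, and every $f$-iteration in $J$ has $\mathrm{pred}_k\ge\zeta/D_k$.*

*Proof* Take the constants of Lemma 2, with $\bar\rho\le\rho_{\min}$. Choose $\tau\in(0,\epsilon]$ so small that $h\ge\tau$ on $\mathcal F_{k_0}$, that $\sqrt{\beta\tau/C}\le\bar\rho$, and that

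$$\sqrt{\beta s/C}\ge2\max\{\mu s,\ \kappa s^2/\xi\}\qquad(0\le s\le\tau). \tag{4}$$

Assume inductively that $h\ge\tau$ on $\mathcal F_k$. If $h_k>\tau$, this property passes to $\mathcal F_{k+1}$, and an $f$-iteration has $\mathrm{pred}_k>\kappa\tau^2$.

Now let $h_k\le\tau$. Put

$$b=\frac{\eta\xi}{C(\nu+\nu/\beta+\gamma)},\qquad r=\max\Big\{\sqrt{\beta h_k/C},\ \min\big\{b/D_k,\sqrt{\beta\tau/C}\big\}\Big\}.$$

We claim that every positive $\rho\in[\mu h_k,r]$ gives an accepted step. Write $x^+=x_k+d$. Since $r\le\sqrt{\beta\tau/C}$, Lemma 2 shows that Step 4 is passed and that $h(x^+)\le\beta\tau$. Thus $x^+$ is acceptable to $\mathcal F_k$.

If $h(x^+)\le\beta h_k$, it is also acceptable to $x_k$. Otherwise $\rho>\sqrt{\beta h_k/C}$, so $\rho\le b/D_k$, and

$$\delta_k^T(\theta(x^+)-\theta_k)+\gamma h(x^+)\le D_k(\nu+\nu/\beta+\gamma)C\rho^2\le\eta\xi\rho\le f_k-f(x^+).$$

This proves the claim.

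The initial radius is at least $r$, and $r\ge2\mu h_k$ by (4). The halving therefore ends at a radius greater than $r/2$, without restoration. By Lemma 2, the monotonicity of $\mathrm{pred}$ and (4),

$$\mathrm{pred}_k>\xi r/2\ge\kappa h_k^2 .$$

So $k$ is an $f$-iteration, and the induction continues. We may take $\zeta=\min\{\kappa\tau^2,\ \xi b/2,\ \xi\sqrt{\beta\tau/C}/2\}$. □

**Theorem 1** *Consider an admissible run of Algorithm F with arbitrary slopes $\|\delta_k\|\le D_k$.*

(i) *If $\sum D_k^{-(p+1)/2}=\infty$, then some cluster point is feasible.*

(ii) *If $\sum D_k^{-(p+3)/2}=\infty$, then some cluster point is an FJ point.*

*Proof* Let $K$ be the closure of $\{x_k:k\ge k_0\}$, with $k_0$ chosen below, and let $N=\infty$. Cut $J$ into consecutive *blocks*, starting a new block at each $h$-iteration. The $f$-iterations of one block reduce $f$ by at most $\Omega$ in total. Within a block, $D_k^{-q}$ is largest at the first index.

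(i) If no cluster point is feasible, choose $k_0$ and $\tau>0$ with $h_k\ge\tau$ on $J$. Every $f$-iteration reduces $f$ by at least $\eta\kappa\tau^2$. So a block has at most $1+\Omega/(\eta\kappa\tau^2)$ indices, and Lemma 3 gives

$$\sum_{k\in J}D_k^{-q}\le\Big(1+\frac{\Omega}{\eta\kappa\tau^2}\Big)(1+C_1).$$

This contradicts the hypothesis.

(ii) If no cluster point is an FJ point, then $K$ contains no FJ point for large $k_0$, because the FJ set is closed. By Lemma 4, each block satisfies

$$\sum_{k\in\text{block}}D_k^{-1}\le1+\frac{\Omega}{\eta\zeta}. \tag{5}$$

All $h$-iterations in $J$ have $h_k>\tau$, so Lemma 3 gives

$$\sum_{k\in J}D_k^{-q-1}\le\Big(1+\frac{\Omega}{\eta\zeta}\Big)(1+C_1). \tag{6}$$

This again contradicts the hypothesis. □

**Remark 3** Theorem 1 also holds with the nonmonotone relaxations used in [6]. In Step 3, keep the test against $\mathcal F_k$, and replace the test against $x_k$ by any weaker one, such as criterion (10) of [6]. In Step 4, replace $f_k$ by any number between $f_k$ and $W_k$, the largest of the last $M$ values of $f$, where $M$ is fixed.

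To see this, treat even and odd indices separately in Lemma 3, so that $x_j\in\mathcal F_{k-1}$. Lemma 4 is unchanged, since weaker tests can only end the halving earlier. Along consecutive $f$-iterations, $W_k$ does not increase and $W_{k+M}\le W_k-\eta\min_{k\le i<k+M}\mathrm{pred}_i$. Grouping the indices $M$ at a time gives both block estimates with larger constants.

We return to Algorithm F as stated. For a nonnegative scalar slope the gap between the two conditions disappears.

**Theorem 2** *In the scalar case, suppose that $0\le\delta_k\le D_k$ and $\sum D_k^{-1}=\infty$. Then every admissible run has an FJ cluster point.*

*Proof* Suppose not, and take $k_0$, $K$, $\tau$, $\zeta$ as in the proof of Theorem 1(ii). By (5) there are infinitely many $h$-iterations. By Theorem 1(i) there are infinitely many $i\ge k_0$ with $h_i\le\beta\tau$. Each such $i$ is an $f$-iteration. Let $k(i)$ be the first $h$-iteration after it.

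Put $\chi=\gamma\beta\tau/2$. By compactness, we can choose two such indices $i',i$ so that $j=k(i')<i$ and $k=k(i)$ satisfy

$$|f_k-f_j|\le\chi,\qquad |h_k-h_j|<\frac{\chi(1-\beta)\tau}{\Omega+2\chi}. \tag{7}$$

Then $h_i\le\beta h_j<h_k$. Let $r_0$ be the last index in $[i,k]$ with $h_{r_0}\le\beta h_j$. For $r_0\le r\le k$ define

$$G_r=h_j-h_r,\qquad V_r=f_r-f_j+2\chi .$$

The numbers $V_r$ decrease and lie in $[\chi,\Omega+2\chi]$. Also $G_{r_0}\ge(1-\beta)\tau$.

Let $r_0\le r<k$. Since $h_{r+1}>\beta h_j>\beta\tau$, acceptability of $x_{r+1}$ to the entry $x_j$ gives

$$0<V_{r+1}\le\delta_rG_{r+1}.$$

As $\delta_r\ge0$, both $\delta_r$ and $G_{r+1}$ are positive. Thus all the $G_r$ are positive, and $h_{r+1}>\beta h_j>\beta h_r$. Acceptability to $x_r$ now gives $\delta_r(G_r-G_{r+1})\le V_r-V_{r+1}$. Therefore

$$\frac{G_r}{G_{r+1}}\le1+\frac{V_r-V_{r+1}}{\delta_rG_{r+1}}\le\frac{V_r}{V_{r+1}} .$$

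Multiplying these inequalities yields

$$h_j-h_k=G_k\ge \frac{V_kG_{r_0}}{V_{r_0}}\ge\frac{\chi(1-\beta)\tau}{\Omega+2\chi},$$

which contradicts (7). □

## 5 Examples showing sharpness

All examples use the convex problem

$$(\mathrm E_p)\qquad\min\ y\quad\text{s.t.}\quad c_i(t,y)=t_i^2-y\le0,\quad i=1,\dots,p,$$

with $x=(t,y)\in\mathbb R^p\times\mathbb R$ and $\theta=c^+$. For $p=1$ this is the scalar case. Slater's condition holds, so the only FJ point is the unique minimizer $x=0$. It lies outside the compact set

$$K_*=\{(t,y):\ \tfrac14\le\|t\|_\infty\le3,\ 0\le y\le5\}.$$

### 5.1 Three constructions

Let $\mathbf 1$ be the vector of ones. We first show that the volume estimate of Lemma 3 can be attained.

**Lemma 5** *There is $\omega_p>0$ with the following property. Let $\varepsilon_1\ge\varepsilon_2\ge\cdots$ be a finite or infinite positive sequence with $\sum\varepsilon_j^q\le\omega_p$. Then there are points $z^j\in[1,4]^p$ and unit vectors $u^j\ge0$ such that*

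$$(u^j)^T(z^j-z^i)\ge\varepsilon_j\qquad(i<j).$$

*Proof* Take $\omega_p\le1$. For each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, choose a maximal set of nonnegative unit vectors with pairwise inner products at most $1-\varepsilon$. The balls of radius $\sqrt{2\varepsilon}$ about them cover the nonnegative part of the sphere. So their number satisfies $M_\varepsilon\ge a_p\varepsilon^{-(p-1)/2}$ for some $a_p>0$. For $p=1$ the set is $\{1\}$.

Let $N_\varepsilon$ be the number of indices with $\varepsilon/2<\varepsilon_j\le\varepsilon$. These indices are consecutive. Split them into $\lceil N_\varepsilon/M_\varepsilon\rceil$ consecutive layers of at most $M_\varepsilon$ indices each. Within a layer, assign distinct vectors $u^j$ from the chosen set.

Starting from radius $1$, give each layer a radius that exceeds the preceding radius by the layer's value of $\varepsilon$. Put $z^j=\mathbf 1+R_ju^j$, where $R_j$ is the radius of the layer containing $j$.

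For $i<j$ we have $(u^j)^T(z^j-z^i)=R_j-R_i(u^j)^Tu^i$. This is at least the value $\varepsilon$ of the layer containing $j$, whether or not $i$ lies in that layer. The total increase in radius is at most

$$\sum_{\varepsilon:\,N_\varepsilon>0}\big(\varepsilon+a_p^{-1}N_\varepsilon\varepsilon^q\big)\le4\varepsilon_1+2^qa_p^{-1}\sum_j\varepsilon_j^q .$$

For small $\omega_p$ this is at most $2$, and then $z^j\in[1,4]^p$. □

Fix the parameters of Algorithm F, and put

$$\bar s=\min\{\tfrac18,\ \rho_{\min},\ \sqrt\beta,\ (16\kappa)^{-1/3}\}.$$

We use three kinds of points. Here $z\in[1,4]^p$, $0\le\sigma\le\bar s$, and square roots are taken componentwise.

$$\begin{aligned}B(a,s)&=(a\mathbf 1,\ a^2-s^2),&&\text{where }\theta=s^2\mathbf 1,\ h=s^2;\\ Z(z)&=(-\sqrt z,\ 0),&&\text{where }\theta=z,\ 1\le h\le4;\\ U(z,\sigma)&=\big(-\sqrt z-\sigma\mathbf 1,\ \max_i(z_i+2\sigma\sqrt{z_i})\big),&&\text{where }h=\sigma^2,\ 1\le f\le\tfrac92 .\end{aligned}$$

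The points $Z$ and $U$ lie in $K_*$. If $\frac14\le a\le\frac12$ and $0<s\le\bar s$, then $B(a,s)\in K_*$, and its objective value lies in $[\frac3{64},\frac14]$.

**Lemma 6 (long steps)** *Let $x=(t,y)$, $x'=(t',y')$ and $d=x'-x$. Suppose that either*

(a) *$t_it_i'\le0$ for all $i$, $0\le y'\le y-\frac1{32}$, $h(x)\le\bar s^2$ and $\|d\|_\infty\le5$; or*

(b) *$x=Z(z)$ and $x'=U(z,\sigma)$.*

*Then there is a positive definite $H$, bounded by an absolute constant, for which $d$ is the unique solution of $Q(x,H,\rho)$ for every $\rho\ge5$. The step passes Step 4. If it passes Step 3, it gives an $f$-iteration in case (a) and an $h$-iteration in case (b).*

*Proof* We have

$$c_i(x)+\nabla c_i(x)^Td=c_i(x')-(t_i'-t_i)^2 .$$

In case (a) this is nonpositive, because $c_i(x')\le (t_i')^2$. In case (b) it equals $c_i(x')-\sigma^2\le0$, with equality at an index $i_0$ maximizing $z_i$. In both cases $\|d\|_\infty\le5$.

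Put $w=-g$ in case (a) and $w=-g-6\nabla c_{i_0}(x)$ in case (b). Then $w$ is bounded. Moreover, $w^Td=y-y'\ge\frac1{32}$ in case (a), and $w^Td=6z_{i_0}-y'\ge\frac32$ in case (b). Hence

$$H=I-\frac{dd^T}{d^Td}+\frac{ww^T}{w^Td}$$

is positive definite and bounded, and $Hd=w$. So $d$ satisfies the KKT conditions of the strictly convex subproblem.

In case (a), $\mathrm{pred}=(y-y')/2\ge\frac1{64}>\kappa\bar s^4$, and the actual reduction is twice as large. In case (b), $\mathrm{pred}<0$. □

**Lemma 7 (short steps)** *Let $x_k=B(a,s)$ with $\frac14\le a\le\frac12$ and $1/D_k\le s<\bar s$. Suppose that $\delta_k=(D_k,0,\dots,0)^T$ and that $h\ge1$ on $\mathcal F_k$. Let $s'\in[\frac78s,s]$, or let $s'>s$ be sufficiently close to $s$. With $H_k=0$ and a suitable initial radius in $[\rho_{\min},2\rho_{\min})$, iteration $k$ is an $f$-iteration, and*

$$x_{k+1}=B(a-s',s'),\qquad f_k-f_{k+1}>s/4,\qquad l_{\delta_k}(x_{k+1})<l_{\delta_k}(x_k).$$

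*Proof* The linearized constraints are $d_y\ge s^2+2a\,d_{t_i}$. For $\rho\ge s'$, the subproblem therefore has the unique solution $d=(-\rho\mathbf 1,\ s^2-2a\rho)$. The trial point is $B(a-\rho,\rho)$, and both the predicted and the actual reduction equal $2a\rho-s^2$. The second alternative of (1), against $x_k$, reads

$$\phi(\rho):=s^2-2a\rho+D_k(\rho^2-s^2)+\gamma\rho^2\le0 .$$

If $\rho\ge\frac74s$, then $\rho^2-s^2\ge\rho s$, so $\phi(\rho)>0$. Also $\rho^2>\beta s^2$. Every such radius is rejected.

If $s'\in[\frac78s,s]$, then

$$\phi(s')\le2s^2-\tfrac7{16}s<0,\qquad 2as'-s^2>s/4>\kappa s^4,\qquad s'<\bar s .$$

The inequalities $\phi(s')<0$, $2as'-s^2>s/4$ and $s'<\bar s$ persist for $s'$ slightly above $s$. Since $(s')^2\le\beta$, the trial point is also acceptable to $\mathcal F_k$. Hence the radius $s'$ is accepted and gives an $f$-iteration.

Start from the radius of the form $2^is'$, $i\ge0$, that lies in $[\rho_{\min},2\rho_{\min})$. As $2s'\ge\frac74s$, the halving ends exactly at $s'$. □

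### 5.2 Necessity of the growth conditions

**Theorem 3** *Fix any parameters and caps in Step 0.*

(i) *If $\sum D_k^{-(p+1)/2}<\infty$, some admissible run on $(\mathrm E_p)$ has $\liminf h_k>0$.*

(ii) *If $\sum D_k^{-(p+3)/2}<\infty$, some admissible run on $(\mathrm E_p)$ has no FJ cluster point.*

(iii) *If $\sum D_k^{-1}<\infty$, some admissible run on $(\mathrm E_1)$ with nonnegative slopes has no FJ cluster point.*

*In all three runs the matrices $H_k$ are positive semidefinite and restoration is never called. For $p=1$, the slopes in (i) and (ii) follow the self-adaptive rule (2).*

*Proof* In each case $D_k\to\infty$. Choose a large $k_0\ge1$, in particular with $D_{k_0}>2/\bar s\ge16$. Put $\sigma=\bar s$ in (i), and $\sigma=0$ in (ii) and (iii). Long steps use any radius at least $\max\{5,\rho_{\min}\}$.

*The start.* Take $x_k=(0,\ k_0+2-k)$ for $k<k_0$, and $x_{k_0}=U(\mathbf 1,\sigma)$. These steps are of type (a) in Lemma 6. They are accepted with slope zero, which agrees with (2), and the filter remains empty.

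*The cycles.* In (i) and (ii), the $j$th cycle has the form

$$U\ \to\ B(\tfrac12,s)\ \to\ (\text{short steps, if any})\ \to\ Z(z^j)\ \to\ U(z^j,\sigma).$$

All points $B(a,s)$ will have $\frac14\le a\le\frac12$ and $0<s\le\bar s$. By Lemmas 6 and 7, only the points $Z(z^j)$ enter the filter. Points $B$ and $U$ have $h\le\beta$, so they are acceptable to all entries. It remains to check Step 3 for the three long steps.

1. Consider the step from $x_k=U$ to $B(\frac12,s)$. It reduces $f$ by at least $\frac34$, so it is accepted with slope zero. We use that slope when $p\ge2$. For $p=1$ it is accepted with every permitted slope, provided that
$$0<|s^2-\sigma^2|\le\frac1{2D_{k+1}}. \tag{8}$$
In that case $\Delta l\le-\frac14$, and Lemma 1 gives $\delta_{k+1}=\operatorname{sign}(s-\sigma)D_{k+1}$.

2. Let $n_j$ be the iteration leading from a point $B(a,s)$ to $Z(z^j)$. It will have slope $-D_{n_j}u^j$, where $z^j,u^j$ come from Lemma 5 with $D_{n_j}\varepsilon_j\ge4$. Relative to the current point, $l$ falls by at least
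$$D_{n_j}(u^j)^T(z^j-s^2\mathbf 1)\ge D_{n_j}/2\ge4 .$$
Relative to an earlier entry $Z(z^i)$, it falls by $D_{n_j}(u^j)^T(z^j-z^i)\ge4$. Since $\gamma h(Z(z^j))<4$, the step is accepted. For $p=1$ the required slope is $-D_{n_j}$.

3. The step from $Z(z^j)$ to $U(z^j,\sigma)$ is accepted with every slope, because $\sigma^2\le\beta$.

For $p\ge2$ we prescribe the slopes required above and in Lemma 7. For $p=1$ we check that (2) produces them.

(i) Use no short steps, so that $n_j=k_0+3j-2$. In cycle $j$ take

$$s^2=\sigma^2-\min\{\sigma^2/2,\ 1/(2D_{n_j})\}.$$

Then (8) holds with $s<\sigma$, so rule (2) gives $\delta_{n_j}=-D_{n_j}$. Put $\varepsilon_j=4/D_{n_j}$. For large $k_0$ we have $\sum\varepsilon_j^q\le\omega_p$, and Lemma 5 supplies all the cycles. The run satisfies $h_k\ge\bar s^2/2$ for $k\ge k_0$.

(ii) Define $k_1=k_0+1$ and

$$r_j=1/D_{k_j},\qquad L_j=\lfloor D_{k_j}/8\rfloor,\qquad n_j=k_j+L_j,\qquad k_{j+1}=n_j+3 .$$

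These numbers depend only on $k_0$ and the caps. In cycle $j$, move to $x_{k_j}=B(\frac12,r_j)$. Condition (8) holds, and rule (2) gives $\delta_{k_j}=D_{k_j}$.

Now take $L_j$ short steps. Choose $s'>s$ in the first $L_j-1$ of them, and $s'<s$ in the last. In each step take $s'$ so close to $s$ that Lemma 7 applies and

$$s'<2r_j,\qquad |(s')^2-s^2|\le\frac{s}{4D_{k+1}} .$$

Before each of these steps we have $1/D_k\le r_j\le s<\bar s$. The parameter $a$ decreases by less than $2r_jL_j\le\frac14$ in total. By Lemmas 1 and 7, rule (2) gives $\delta_{k+1}=D_{k+1}$ after each of the first $L_j-1$ steps, and $\delta_{n_j}=-D_{n_j}$ after the last. These are the required slopes.

Put $\varepsilon_j=4r_j$, so that $D_{n_j}\varepsilon_j\ge4$. We must show that $\sum r_j^q$ is small. Since $k_{j+1}-k_j\ge1/(8r_j)$,

$$T:=\sum_{k>k_1}D_k^{-q-1}\ge\frac18\sum_{j\ge1}\frac{r_{j+1}^{q+1}}{r_j}.$$

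The terms $r_{j+1}^q$ with $r_{j+1}\ge r_j/2$ therefore sum to at most $16T$. Among the remaining numbers $r_j$, beginning with $r_1$, each is less than half of the preceding one. Hence

$$\sum_jr_j^q\le16T+2r_1^q .$$

The right side tends to zero as $k_0\to\infty$, so Lemma 5 applies for large $k_0$. All iterates from $x_{k_0}$ on lie in $K_*$.

(iii) With slope zero, move from $x_{k_0}$ to $B(\frac12,s_{k_0+1})$, where $s_{k_0+1}=1/D_{k_0+1}$. From then on use $\delta_k=D_k$ and take short steps with

$$s_{k+1}=\max\{1/D_{k+1},\ \tfrac78s_k\}\in[\tfrac78s_k,\ s_k].$$

For large $k_0$ we have $\sum_{k>k_0}s_k\le8\sum_{k>k_0}D_k^{-1}<\bar s$. So Lemma 7 applies forever, and the iterates converge to a point of $K_*$. □

**Remark 4** The run in (i) rejects no step and works with all sufficiently large radii. We may therefore let the radii $\rho_k$ grow geometrically, as the update in [6] permits, and take $D_{k+1}=\rho_k$. Thus capping the slope by the radius does not guarantee a feasible cluster point in Algorithm F. If the radius has a fixed upper bound, Theorem 1 applies with a constant cap.

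The same arguments give the worst-case cost of a constant cap.

**Corollary 1** *Let $D_k\equiv D$, fix a bound on the matrices $H_k$, and let $K$ be compact and contain no FJ point. If $x_0,\dots,x_N\in K$, then $N\le C_2D^{(p+3)/2}$, with $C_2$ independent of $D$. As $D\to\infty$, this order is attained on $(\mathrm E_p)$ with $K=K_*$ and matrices bounded independently of $D$. For $p=1$ it is attained under rule (2).*

*Proof* The upper bound is (6) with $k_0=0$ and an empty initial filter. For the lower bound, start the cycles of Theorem 3(ii) at $x_0=U(\mathbf 1,0)$. Lemma 5 supplies $\lfloor\omega_p(D/4)^q\rfloor$ cycles, each with at least $D/8$ iterations. □

### 5.3 Filters that store old values

The notation of [6] also allows an entry to keep a fixed value $\ell_j$. Modify Algorithm F by using $\ell_j$ in place of $l_{\delta_k}(x_j)$ in the test against $x_j\in\mathcal F_k$, leaving the test against the current point unchanged. The value may be recorded after or before the slope is updated, and the two choices behave differently.

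**Proposition 1**

(i) *If $\ell_j=l_{\delta_j}(x_j)$, then even for $D_k\equiv8$ there is an admissible run on $(\mathrm E_1)$ under rule (2) with $\liminf h_k>0$.*

(ii) *Let $\ell_j=l_{\delta_{j-1}}(x_j)$, with $\delta_{-1}=0$. If $\liminf D_k/\sqrt k=0$, then every admissible run has an FJ cluster point, for every $p$. The conclusion fails for $D_k=5\sqrt{k+1}$, even on $(\mathrm E_1)$ under rule (2).*

*Proof* (i) Use the cycles of Theorem 3(i) with $z^j=u^j=1$. Their tests against the current point need only $D_k\ge8$. The step to $Z(1)$ reduces $f$ and $l$ and increases $h$, so the next slope is positive by Lemma 1. Every stored value is therefore positive. Each return to $Z(1)$ is tested with the value $-8$ and is accepted.

(ii) Suppose that there is no FJ cluster point, and choose $k_0$ and $K$ as in Theorem 1(ii). Lemma 4 and (5) remain valid, because the proof of Lemma 4 passes the filter entries through the first alternative of (1).

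The pairs $(h_j,\ell_j)$ of the $h$-iterations $k_0\le j<N$ lie in a rectangle of bounded width and height $O(D_N)$. Divide it into $O(D_N)$ cells of the size used in Lemma 3. Indices $j$ and $k\ge j+2$ cannot share a cell, since $x_j\in\mathcal F_{k-1}$ would force $\ell_k\le\ell_j-\gamma\tau$. So there are $O(D_N)$ blocks before $N$. By (5), each contains $O(D_N)$ indices below $N$. Thus $N=O(D_N^2)$, contrary to the hypothesis.

For the last claim, use the cycles of Theorem 3(ii) with $z^j=u^j=1$. The stored values are $-D_{n_j}$. Since $n_{j+1}-n_j\ge D_{n_j}/8$,

$$D_{n_{j+1}}^2\ge D_{n_j}^2+\tfrac{25}8D_{n_j}\ge(D_{n_j}+1)^2 .$$

Each return to $Z(1)$ therefore improves on all stored values by at least $1>\gamma$, and is accepted. □

## 6 Conclusions

For admissible runs of Algorithm F, the slope of the filter need not be monotone, of one sign, or bounded. Under nondecreasing caps, an FJ cluster point is guaranteed exactly when $\sum D_k^{-(p+3)/2}=\infty$. In the scalar case, the self-adaptive rule has the same threshold as arbitrary slopes. Forbidding negative slopes raises the largest safe power from $\sqrt k$ to $k$.

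Our examples use the freedom to choose bounded matrices $H_k$ and initial radii that the standard theory allows. We have not determined whether exact Hessians or a particular quasi-Newton update permit faster growth. For the nonmonotone relaxations of Remark 3 we have proved sufficiency only.
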